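# Uniform Ranking on the Sphere with Truncated Sparsity: Empirical Eigenfunctions Can Beat the True Ones

Claude

*Autonomous unpublished manuscript*

We analyze the least squares ranking algorithm that keeps the $s$ leading empirical eigenfunctions of a kernel, measuring its error by the largest score gap of a wrongly ordered pair. The $m$ inputs are uniform on $\mathbb S^d$, $d\ge2$, and $s\asymp m^\theta$ with $0<\theta<1$. The kernel is rotation invariant of Sobolev type, and the target has Hölder smoothness $a$, at most twice the Sobolev order. With the true eigenfunctions, sharp truncation multiplies the worst-case approximation error by $s^{(d-1)/(2d)}$. We prove that, once $s$ exceeds $m^{d/(d+1)}$, the randomness of the empirical eigenfunctions lowers this factor to $(m/s)^{(d-1)/2}$, up to $m^{o(1)}$. The upper bound holds up to an explicit $\theta_*>d/(d+1)$, and the lower bound holds up to $\theta=1$, excluded. Hence, for an explicit interval of values $a<d/2$, the tuned empirical algorithm is faster by a power of $m$ than its counterpart with true eigenfunctions and any $\theta$. On the upper part of that interval its best rate is $m^{-a/(2a+d^2)+o(1)}$. For Lipschitz targets on $\mathbb S^3$ it converges polynomially, while the worst-case error of the counterpart stays bounded away from zero.

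## 1. Introduction

Hypothesis spaces spanned by a few empirical eigenfunctions have been used for classification [1], regression [2], and ranking [3]. These functions are usually treated as a substitute for the unknown eigenfunctions of an integral operator, and the aim of the analysis is to show that little is lost by the substitution. This paper shows that the substitute can be better than the original. For the ranking algorithm of Xu, Fang, and Wang [3] on the sphere, random sampling acts as a summability method. It smooths the sharp truncation, and this can turn a divergent expansion into a convergent one.

*1.1. The Ranking Problem.* Let $d\ge2$, let $X=\mathbb S^d$, and let $\mu_0$ be the uniform probability measure on $X$. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a measure $\rho$ on $X\times[0,1]$ with marginal $\mu_0$ and regression function $f_\rho$. The *uniform ranking error* of a function $g$ is

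$$\Delta(g)=\sup\{f_\rho(x)-f_\rho(x'):g(x)\le g(x')\}\le2\inf_{c\in\mathbb R}\|g-f_\rho-c\|_\infty.\tag{1}$$

Thus $g$ orders correctly every pair whose expected labels differ by more than $\Delta(g)$. This error lies in $[0,1]$ and depends only on the ordering induced by $g$.

Fix $M\ge1$. For $a>0$, let $\mathcal P_a$ be the set of measures $\rho$ as above with

$$\inf\{\|f_\rho-g\|_\infty:g\text{ a polynomial of degree}\le N\}\le MN^{-a},\qquad N\ge1.\tag{2}$$

This is a Hölder–Zygmund ball. For suitable $M$ it contains the unit Hölder ball, by Jackson's theorem [4].

*1.2. The Kernel and Its Eigenpairs.* Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$, and let $Z_j(x,x')$ be its kernel. Then $Z_j(x,x)=n_j\asymp(1+j)^{d-1}$. We consider Mercer kernels

$$K=\lambda_0+\sum_{j\ge1}\sigma(j)^{-1}Z_j,\qquad\lambda_0\ge0,\tag{3}$$

where $\sigma$ is smooth on $[1,\infty)$ and, for some $\beta>d$,

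$$\sigma(\xi)\asymp\xi^\beta,\qquad\sigma'(\xi)\asymp\xi^{\beta-1},\qquad|\sigma^{(i)}(\xi)|\le C_i\xi^{\beta-i}.\tag{4}$$

The Sobolev–Matérn kernels $\sigma(\xi)=(1+\xi(\xi+d-1))^{\beta/2}$ are examples. We assume (3), (4), and $0<a\le\beta$ throughout.

The ranking operator $L_Kf=\iint f(x)(K_x-K_{x'})\,d\mu_0\,d\mu_0$ of [5] annihilates constants and has eigenvalue $1/\sigma(j)$ on the harmonics of degree $j\ge1$. Its empirical version on the reproducing kernel Hilbert space $\mathcal H_K$ is

$$L_K^{\mathbf x}f=\frac1{m(m-1)}\sum_{i,j=1}^mf(x_i)(K_{x_i}-K_{x_j}).\tag{5}$$

Its range lies in the subspace of functions with $\mu_0$-mean zero. We choose eigenpairs $(\lambda_l^{\mathbf x},\phi_l^{\mathbf x})$ so that the $\phi_l^{\mathbf x}$ form an orthonormal basis of that subspace.

*1.3. The Two Ranking Algorithms.* Fix $0<\theta<1$ and put

$$k=m^{\theta/d},\qquad\epsilon=\frac m{(m-1)\sigma(k)}.\tag{6}$$

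The algorithm of [3] minimizes $\sum_{i,j}(y_i-y_j-g(x_i)+g(x_j))^2$ over the span of the $s$ eigenfunctions with $\lambda_l^{\mathbf x}\ge\epsilon$. By [3, Theorem 7], its output is

$$f^{\mathbf z}_\epsilon=\frac1{m(m-1)}\sum_{i,j=1}^m(y_i-y_j)\sum_{\lambda_l^{\mathbf x}\ge\epsilon}\frac{\phi_l^{\mathbf x}(x_i)\,\phi_l^{\mathbf x}}{\lambda_l^{\mathbf x}}.\tag{7}$$

We will see that $s\asymp k^d=m^\theta$ with high probability. The same formula with the true eigenpairs of degree at most $k$ gives the *oracle*

$$f^{\rm or}=\frac1{m(m-1)}\sum_{i,j=1}^m(y_i-y_j)\sum_{1\le l\le k}Z_l(x_i,\cdot).\tag{8}$$

Write $R_m=\sup_{\mathcal P_a}\mathbb E\Delta(f_\epsilon^{\mathbf z})$ and $R_m^{\rm or}=\sup_{\mathcal P_a}\mathbb E\Delta(f^{\rm or})$.

*1.4. The Results.* Put

$$\eta=\begin{cases}1/3,&d=2,\\2/3,&d\ge3,\end{cases}\qquad\theta_*=\frac{d+\eta}{d+1+\eta}>\frac d{d+1}.\tag{9}$$

Up to factors $m^{o(1)}$, and with the right-hand sides capped at $1$, we prove

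$$R_m^{\rm or}\approx k^{-a}\,k^{(d-1)/2}+\sqrt{s/m}\qquad(0<\theta<1),$$

$$R_m\approx k^{-a}\min\{k,\,m/s\}^{(d-1)/2}+\sqrt{s/m}\qquad(0<\theta\le\theta_*).$$

The second expression is a lower bound for every $\theta\in(0,1)$. We do not prove the matching upper bound beyond $\theta_*$. The two amplification factors agree up to sparsity $m^{d/(d+1)}$ and separate after it.

Theorem 12 gives the resulting learning rates. For example, let $d=3$ and $a=1$. Then $R_m^{\rm or}$ stays bounded away from zero for every $\theta$. The empirical algorithm has no polynomial rate for $\theta\le3/4$, but it has one for $3/4<\theta\le11/14$, reaching $m^{-1/21+o(1)}$.

Earlier work treats the empirical operator as a perturbation of the true one. In [3] this is done in the Hilbert–Schmidt norm, for targets in $\mathcal H_K$. Our gain occurs for $a<d/2$, where targets need not lie in $\mathcal H_K$. Hucker and Wahl [6] show that principal component regression is comparable to its oracle in $L^2$ under an effective rank condition. In high dimension they also find a different regularizing effect, caused by eigenvalue bias. The recent eigenspace bounds of Stankewitz and Wahl [7] require, in our setting, $k^{d+1}\lesssim m$ up to logarithms. They stop where the phenomenon studied here begins.

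To pass this point we must estimate the resolvent closer to the spectrum than a Neumann series allows. We adapt the scheme of Black, Drogin, and Hernández [8] for the lattice Anderson model: an $L^4$ bound gives concentration, and concentration gives a self-consistent equation. Deterministic equivalents of the same form are known for kernel ridge regression, where the spectral parameter is negative [9]. The induction on scales is familiar from local semicircle laws [10], and the truncated contour integral goes back to Pleijel [11]. We know of no earlier result showing that sampling lowers the uniform error of a sharp spectral cut-off in this way.

## 2. The Representer Theorem

This section writes (7) as an average of regularized ranking functions with complex regularization parameters.

Let $\mu=m^{-1}\sum_i\delta_{x_i}$. We write $v(u)$ for the value of a measure or functional $v$ at $u$, and regard $y$ as a function on the sample. Define

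$$D_0=0,\qquad D_j=\frac{\sigma(j)}{\sigma(k)},\qquad D(u,w)=\sum_jD_j\,\mu_0(\Pi_ju\,\Pi_jw).$$

The form $D$ is bilinear on the Sobolev space $H$ of order $\beta/2>d/2$, whose elements are Hölder continuous. On functions of mean zero, $\langle\cdot,\cdot\rangle_K=\sigma(k)D$. Also $\langle L_K^{\mathbf x}f,g\rangle_K=\frac m{m-1}(\mu(fg)-\mu(f)\mu(g))$. Therefore

$$u_l=\sqrt{\sigma(k)}\,(\phi_l^{\mathbf x}-\mu(\phi_l^{\mathbf x})),\qquad\nu_l=\lambda_l^{\mathbf x}/\epsilon$$

satisfy $\mu(u_l)=0$, $D(u_l,u_{l'})=\delta_{ll'}$, and $\mu(u_lu_{l'})=\nu_l\delta_{ll'}$. Every $g\in H$ equals $\mu(g)+\sum_lD(g,u_l)u_l$. Up to an additive constant, (7) is

$$Ay(x)=\mu(yS_x),\qquad S_x=1+\sum_{\nu_l\ge1}\frac{u_l(x)u_l}{\nu_l}.\tag{10}$$

For $z\notin[0,\infty)$ and $v\in H^*$, the equation $\mu(uw)-zD(u,w)=v(w)$, $w\in H$, has the unique solution

$$u=G_zv=v(1)+\sum_l\frac{v(u_l)\,u_l}{\nu_l-z}.\tag{11}$$

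For $z<0$, the function $G_z(y\mu)$ is the regularized ranking function of [5], up to a constant. From now on $z=e^{i\omega}$ with $0<\omega\le\pi$. Since $|\nu-z|^2=(\nu-1)^2+4\nu\sin^2(\omega/2)$,

$$|\nu-z|=|1-z\nu|\asymp|\nu-1|+\omega,\qquad\nu\ge0.\tag{12}$$

**Theorem 1.** *Let $0<\omega_0\le1$, and for real $v\in H^*$ put $Q(v)=\sum_lv(u_l)^2/(|\nu_l-1|+\omega_0)$. For bounded real $h$ and real $g\in H$, with $Dg=D(g,\cdot)$,*

$$\Big|Ah(x)-\frac1\pi\operatorname{Re}\int_{\omega_0}^\pi G_z(h\mu)(x)\,d\omega\Big|\lesssim\omega_0\sqrt{Q(\delta_x)Q(h\mu)}+\omega_0\|h\|_\infty,\tag{13}$$

$$\Big|Ag(x)-g(x)-\frac1\pi\operatorname{Re}\int_{\omega_0}^\pi z\,G_z(Dg)(x)\,d\omega\Big|\lesssim\omega_0\sqrt{Q(\delta_x)Q(Dg)}.\tag{14}$$

*Proof.* For $\nu\ge0$ with $\nu\ne1$, the residue theorem gives

$$\frac1\pi\operatorname{Re}\int_0^\pi\frac{d\omega}{\nu-z}=\frac{\mathbf 1_{\{\nu\ge1\}}}\nu,\qquad\frac1\pi\operatorname{Re}\int_0^\pi\frac{z\,d\omega}{\nu-z}=-\mathbf 1_{\{\nu<1\}}.$$

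The real parts of the integrands are $(\nu-\cos\omega)/|\nu-z|^2$ and $(\nu\cos\omega-1)/|\nu-z|^2$. Both numerators are at most $|\nu-1|+\omega^2$ in modulus. By (12), omitting $[0,\omega_0]$ causes an error $O(\omega_0/(|\nu-1|+\omega_0))$. This estimate extends to $\nu=1$ by continuity from the right.

Now insert these formulas into (10) and into $Ag-g=-\sum_{\nu_l<1}D(g,u_l)u_l$, and apply the Schwarz inequality. $\square$

## 3. The Error Analysis

We first fix notation. Take a small $\delta>0$ and put

$$\ell=\log m,\quad\kappa=\frac{k^d}m,\quad t=\max\Big\{\kappa,\frac1k\Big\},\quad\tau=m^\delta t,\quad\chi=t^{3\eta/4},\quad\omega_*=m^{5\delta}\chi^{2/3}\tau.$$

Thus $\chi=t^{1/2}$ for $d\ge3$ and $\chi=t^{1/4}$ for $d=2$. We take $\delta$ so small that $\tau$ and $\omega_*/\tau$ are negative powers of $m$. If $\theta>d/(d+1)$, then $t=\kappa$, and we also require $m^{-\delta}k\kappa\to\infty$. Constants may depend on $d,\sigma,a,M,\theta,\delta$, and $m$ is large.

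For $\omega\in[\omega_*,\pi]$ define

$$\gamma=\max\{\omega,\tau\},\qquad T=\gamma/\omega,\qquad\|u\|_+^2=\sum_j(|1-D_j|+\gamma)\|\Pi_ju\|_2^2,$$

and let $\|\cdot\|_-$ be the dual norm. Note that $T\kappa\ell\to0$. By (4),

$$|1-D_j|\asymp|j-k|/k\quad(j\le2k),\qquad|1-D_j|\asymp(j/k)^\beta\quad(j\ge2k).\tag{15}$$

For random $\Psi$ and deterministic $V$, write $\Psi\prec V$ if $(\mathbb E|\Psi|^r)^{1/r}\le C_rm^{1/r}V$ for every $r\ge1$, uniformly in all parameters. This relation is preserved by sums, products, and integration over parameters, and it absorbs powers of $\ell$. An event is *overwhelming* if its complement has probability $O(m^{-r})$ for every $r$.

We have $|\nu_l-z|\gtrsim1/m$, and $\|u\|_+\lesssim k^{\beta/2}D(u,\bar u)^{1/2}$ when $\mu(u)=0$. So (11) gives the sure bound $\|G_zv\|_+\le m^C\|v\|_-$, also after a sample point is removed. We use two consequences without comment. First, bounds of type $\prec$ need only be checked on an overwhelming event. Second, for the random elements of $H$ below, a bound $u(x)\prec V$ that is uniform in $x$ implies $\|u\|_\infty\prec V$. This follows from Hölder continuity and a net of polynomial size.

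**Lemma 2.** *For $u\in H$,*

$$\|u\|_2\le\gamma^{-1/2}\|u\|_+,\qquad\|u\|_\infty\lesssim\sqrt{k^d\ell}\,\|u\|_+,\qquad\|u\|_4^2\lesssim\ell\sqrt m\,\chi\|u\|_+^2.\tag{16}$$

*Proof.* The first bound is immediate. Sogge's inequality [12] states that

$$\|\Pi_ju\|_r\lesssim(1+j)^{d(1/2-1/r)-1/2}\|\Pi_ju\|_2,\qquad\frac{2(d+1)}{d-1}\le r\le\infty.$$

By (15) and $\gamma\ge1/k$, we have $\sum_j(1+j)^{c-1}/(|1-D_j|+\gamma)\lesssim k^c\ell$ for $1\le c\le d$. The triangle and Schwarz inequalities therefore give $\|u\|_r^2\lesssim k^{d(1-2/r)}\ell\|u\|_+^2$ in the same range of $r$.

This proves the second bound, and the third when $d\ge3$. For $d=2$, use $\|u\|_4^2\le\|u\|_2^{1/2}\|u\|_6^{3/2}\lesssim\gamma^{-1/4}k\ell\|u\|_+^2$ and $k=\sqrt{m\kappa}$. $\square$

**Lemma 3.** *One has*

$$\Xi:=\sup_{\|u\|_+,\|w\|_+\le1}|(\mu-\mu_0)(uw)|\prec\sqrt{\kappa/\gamma}\le m^{-\delta/2}.$$

*Moreover, $s\asymp k^d$ on an overwhelming event.*

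*Proof.* We use the operator Bernstein inequality [13, 14]. If $X_i$ are independent centered self-adjoint operators with $\|X_i\|\le B_0$ and $\sum_i\mathbb EX_i^2\preceq V$, then

$$\mathbb P\Big\{\Big\|\sum_iX_i\Big\|\ge\xi\Big\}\le C\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{\xi^2/2}{\|V\|+B_0\xi/3}\Big),\qquad\xi\ge\|V\|^{1/2}+B_0.$$

Let $e_x$ represent $\delta_x$ in $(H,\|\cdot\|_+)$, and put $\Sigma=\mathbb E\,e_x\otimes e_x$. By (16), $\|e_x\|_+^2\lesssim k^d\ell$ and $1\lesssim\|\Sigma\|\le1/\gamma$. The bound on $\Xi$ follows with $X_i=e_{x_i}\otimes e_{x_i}-\Sigma$ and $V=Cmk^d\ell\,\Sigma$.

Take $\gamma=1$. On an overwhelming event, the form $\mu(u^2)-D(u,u)$ is positive on the span of the harmonics with $D_j\le1/2$, and negative on the span of those with $D_j\ge2$. Counting dimensions gives $s\asymp k^d$. $\square$

Point evaluations and labels will be treated together. A *source* is a deterministic real pair $p=(v_p,h_p)$, with $v_p\in H^*$ and $h_p$ a bounded function. We identify $\delta_x$ with $(\delta_x,0)$. Define

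$$\hat p=v_p+h_p\mu,\qquad u_p=G_z\hat p,\qquad\psi_p=u_p-h_p,\qquad B(p,q)=\hat q(u_p)-\mu(h_ph_q),$$

$$|p|=\|v_p\|_-+\gamma^{-1/2}\|h_p\|_\infty,\qquad N_p=\|u_p\|_++|p|.$$

The form $B$ is symmetric, $B(\delta_x,q)=u_q(x)$, and $|\delta_x|^2\lesssim k^d\ell$. Up to constants, the three bounds (16) hold for $\psi_p$ with $N_p$ in place of $\|u\|_+$.

A prime denotes the same object for $\mu'=\mu-\delta_{x_1}/m$. Let $\Omega$ be the event that $\Xi,\Xi'\le m^{-\delta/4}$. It is overwhelming, since $|\Xi-\Xi'|\lesssim\kappa\ell$.

**Lemma 4.** *On $\Omega$, one has $\|\hat p\|_-\lesssim|p|$ and $N_p\lesssim T|p|$. If $\omega\le\tau$, then also*

$$N_p^2\lesssim|p|^2+T\operatorname{Im}B(p,p).\tag{17}$$

*The same holds for the primed objects.*

*Proof.* The first claim follows from $|\mu(hw)|\le\|h\|_\infty\mu(|w|^2)^{1/2}\lesssim\gamma^{-1/2}\|h\|_\infty\|w\|_+$.

Let $\omega\ge\tau$ and $u=G_zv$. Then $u\mu_0-zDu=v-u(\mu-\mu_0)$. By (12), $\|u\|_+\lesssim\|v\|_-+\Xi\|u\|_+$, so $\|G_zv\|_+\lesssim\|v\|_-$.

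Let $\omega\le\tau$, $u=u_p$, and $z_1=e^{i\tau}$. Then $u=G_{z_1}(\hat p+(z-z_1)Du)$. Since $D_j/(|1-D_j|+\tau)\lesssim1/\tau$, we have $\|Du\|_-^2\lesssim D(u,\bar u)/\tau$. Hence

$$\|u\|_+^2\lesssim|p|^2+\tau D(u,\bar u).$$

Testing the equation for $u$ with its conjugate gives $\operatorname{Im}B(p,p)=\operatorname{Im}\hat p(u)=D(u,\bar u)\sin\omega$. This proves (17). Finally, $\operatorname{Im}B(p,p)\lesssim|p|N_p$, so $N_p\lesssim T|p|$. $\square$

Put $\Gamma'(x)=B'(\delta_x,\delta_x)$ and $b'(x)=(1+\Gamma'(x)/m)^{-1}$. Subtracting the equations for $u_p$ and $u_p'$ gives the first identity below, and the other two follow from it:

$$\begin{gathered}u_p=u_p'-\frac{\psi_p(x_1)}mG_z'\delta_{x_1},\qquad\psi_p(x_1)=b'(x_1)\psi_p'(x_1),\\B(p,q)-B'(p,q)=-\frac1mb'(x_1)\psi_p'(x_1)\psi_q'(x_1).\end{gathered}\tag{18}$$

In particular, $b'(x_1)=1-(G_z\delta_{x_1})(x_1)/m$ is surely bounded by a power of $m$. Since $T\kappa\ell\to0$, Lemma 4 and (18) give, on $\Omega$,

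$$\|b'\|_\infty\le2,\qquad N_p'\lesssim N_p,\qquad\|\psi_p'\|_\infty\lesssim\|\psi_p\|_\infty.\tag{19}$$

**Lemma 5.** *If $\|\psi_p'\psi_q'\|_2\prec\sqrt m\,V$ and $\|\psi_p'\psi_q'\|_\infty\prec mV$, then $B(p,q)-\mathbb EB(p,q)\prec V$.*

*Proof.* Let $\mathbb E_i$ denote expectation given $x_1,\dots,x_i$, and let $B^{(i)}$ be $B=B(p,q)$ with $x_i$ removed. The martingale differences of $B$ are $d_i=(\mathbb E_i-\mathbb E_{i-1})(B-B^{(i)})$. By (18) and exchangeability, $d_i\prec V$. Integrating over $x_i$ first also gives $\mathbb E_{i-1}|d_i|^2\prec V^2/m$.

Now apply the Burkholder–Rosenthal inequality [15]: for $r\ge2$,

$$\mathbb E\Big|\sum_id_i\Big|^r\le C_r\,\mathbb E\Big(\sum_i\mathbb E_{i-1}|d_i|^2\Big)^{r/2}+C_r\sum_i\mathbb E|d_i|^r.\qquad\square$$

By rotation invariance, $\Gamma=\mathbb EB(\delta_x,\delta_x)$ does not depend on $x$. Put $b=(1+\Gamma/m)^{-1}$. Lemma 4 gives $b\to1$, and (11) gives $\operatorname{Im}b\le0$. We compare $\mu$ with the complex measure $b\mu_0$. Define

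$$\mathcal R=\sum_j\frac{\Pi_j}{b-zD_j},\qquad\tilde u_p=\mathcal R(v_p+bh_p\mu_0),\qquad\tilde\psi_p=\tilde u_p-h_p,$$

and $\tilde B(p,q)=v_p(\tilde u_q)+b\mu_0(h_p\tilde\psi_q)$. For $w\in H$,

$$\mu(\psi_pw)-zD(u_p,w)=v_p(w),\qquad b\mu_0(\tilde\psi_qw)-zD(\tilde u_q,w)=v_q(w).$$

Test the first equation with $\tilde u_q$ and the second with $u_p$. Since $B(p,q)=v_q(u_p)+\mu(h_q\psi_p)$, subtraction yields

$$B(p,q)-\tilde B(p,q)=(b\mu_0-\mu)(\psi_p\tilde\psi_q).\tag{20}$$

**Lemma 6.** *Fix $\omega\in[\omega_*,\pi]$. Suppose that, for some numbers $U,\Lambda\ge1$,*

$$N_p\prec U|p|\ \text{ for all sources},\qquad|b-z\xi|\gtrsim\Lambda^{-1}(|1-\xi|+\gamma)\ \text{ for all }\xi\ge0.\tag{21}$$

*Then*

$$B(p,q)-\mathbb EB(p,q)\prec\chi U^2|p||q|,\qquad\mathbb EB(p,q)-\tilde B(p,q)\prec\frac\kappa\gamma\chi U^3\Lambda|p||q|.\tag{22}$$

*Proof.* By (16) and (19),

$$\|\psi_p'\psi_q'\|_2\prec\sqrt m\,\chi U^2|p||q|,\qquad\|\psi_p'\psi_q'\|_\infty\prec m\kappa U^2|p||q|.$$

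As $\kappa\le\chi$, Lemma 5 gives the first bound. Apply it with $p=q=\delta_x$ and use (18). This gives $\Gamma'(x)-\Gamma\prec\chi U^2k^d$, and hence $b'(x)-b\prec\kappa\chi U^2$.

Exchangeability and (18) give $\mathbb E\mu(\psi_p\tilde\psi_q)=\mathbb E\mu_0(b'\psi_p'\tilde\psi_q)$. Thus, by (20),

$$\mathbb EB-\tilde B=\mathbb E\mu_0\big((b-b')\psi_p'\tilde\psi_q\big)+b\,\mathbb E\mu_0\big((\psi_p-\psi_p')\tilde\psi_q\big).$$

By (21), $\|\tilde\psi_q\|_2\lesssim\gamma^{-1/2}\Lambda|q|$ and $\|\psi_p'\|_2\prec\gamma^{-1/2}U|p|$. The first term therefore has the claimed size.

For the second term, use (18) and the Schwarz inequality in $x_1$:

$$\mathbb E\|\psi_p-\psi_p'\|_2\prec\frac1m\cdot\frac{U|p|}{\sqrt\gamma}\cdot\frac{Uk^{d/2}}{\sqrt\gamma}.$$

So that term is $\prec(\kappa/\gamma)(\gamma k^d)^{-1/2}U^2\Lambda|p||q|$. Finally, $(\gamma k^d)^{-1/2}\le k^{-1/2}\le\chi$, because $d\ge2$. $\square$

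The next theorem is the main estimate. It remains valid at angles much smaller than $\kappa$, where the imaginary part of $b$ keeps $\mathcal R$ away from its poles.

**Theorem 7.** *(i) If $\omega\ge\tau$, then (21) holds with $U=\Lambda=1$, and $B(p,p)\prec|p|^2$.*

*(ii) If $\theta>d/(d+1)$ and $\omega_*\le\omega\le\tau$, then the second condition in (21) holds with $\Lambda=m^{2\delta}\ell$, and*

$$B(p,p)\prec m^{2\delta}|p|^2,\qquad B(p,q)-\tilde B(p,q)\prec m^{6\delta}\chi T^{3/2}|p||q|.\tag{23}$$

*Proof.* (i) Lemma 4 gives the bounds on $N_p$ and $B(p,p)$. Hence $b-1\prec\kappa$, so $|b-1|=o(\gamma)$. Now use (12).

(ii) We prove the statement together with

$$|\Gamma|\lesssim k^d\ell,\qquad\operatorname{Im}\Gamma\gtrsim k^d.\tag{24}$$

First we show that (24) follows from the second bound in (23), provided that $\upsilon=\omega-\operatorname{Im}b$ satisfies $k\upsilon\to\infty$. Since $m^{6\delta}\chi T^{3/2}\le m^{-\delta}$, that bound gives

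$$\Gamma=\sum_j\frac{n_j}{b-zD_j}+o(k^d).$$

Every term of the sum has nonnegative imaginary part. The terms outside $[k/2,2k]$ contribute $O(k^d)$ in modulus. Define $k_*$ by $\sigma(k_*)\cos\omega=\sigma(k)\operatorname{Re}b$, so that $k_*/k\to1$. For $j\in[k/2,2k]$,

$$|\operatorname{Re}(b-zD_j)|\asymp|j-k_*|/k,\qquad-\operatorname{Im}(b-zD_j)\asymp\upsilon.$$

Summation gives the upper bound in (24). The terms with $|j-k_*|\le k\upsilon$ give the lower bound.

By (i) and Lemma 6, all assertions hold at $\omega=\tau$. Suppose that they hold at $\omega_1\le\tau$, and let $\max\{\omega_*,m^{-\delta}\omega_1\}\le\omega\le\omega_1$. Write $B_\omega$ for $B(p,p)$ at angle $\omega$. It is the sum of a real number independent of $\omega$ and $\sum_l\hat p(u_l)^2/(\nu_l-z)$. Comparing terms by (12) gives

$$m^{-\delta}\operatorname{Im}B_{\omega_1}\lesssim\operatorname{Im}B_\omega,\qquad|B_\omega-B_{\omega_1}|\lesssim m^\delta\operatorname{Im}B_{\omega_1}.$$

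By (17), we may therefore take $U^2=m^{3\delta}T$. Taking expectations with $p=\delta_x$ and using (24) at $\omega_1$, we also obtain

$$-\operatorname{Im}b\gtrsim m^{-\delta}\kappa,\qquad|b-1|\lesssim\tau\ell.$$

Consequently, for $\xi\ge0$,

$$|b-z\xi|\ge\max\{cm^{-\delta}\kappa,\ |1-\xi|-C\tau\ell\}\gtrsim\frac{|1-\xi|+\tau}{m^{2\delta}\ell}.$$

Lemma 6 now gives the second bound in (23). The first follows because $|\tilde B(p,p)|\lesssim\Lambda|p|^2$. Since $k\upsilon\gtrsim m^{-\delta}k\kappa\to\infty$, (24) holds at $\omega$ too. A bounded number of steps reaches $\omega_*$. $\square$

This theorem also controls the remainders in Theorem 1. By (12),

$$Q(\hat p)\lesssim\sum_{\omega=2^i\omega_0\le1}\operatorname{Im}B_\omega(p,p)+\hat p(G_{-1}\hat p).$$

The sum over $i\ge0$ covers $\nu_l\le2$, and the last term covers $\nu_l>2$. The norm $|p|$ decreases as $\gamma$ increases. So, with $|p|$ evaluated at $\gamma=\tau$,

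$$Q(\hat p)\prec\begin{cases}|p|^2,&\omega_0=\tau,\\m^{2\delta}|p|^2,&\omega_0=\omega_*,\ \theta>d/(d+1).\end{cases}\tag{25}$$

It remains to bound $\mathcal R$ on $L^\infty$, which we do by the classical weighted $L^2$ method. By the Gegenbauer recurrence, multiplying $\sum_jc(j)Z_j(x,x')$ by $1-x\cdot x'$ replaces $c$ by

$$\mathcal Dc(j)=-\frac{c(j+1)-2c(j)+c(j-1)}2-\frac{(d-1)(c(j+1)-c(j-1))}{2(2j+d-1)}.\tag{26}$$

At $j=0$ the value $c(-1)$ cancels. Put $n=\lfloor d/4\rfloor+1$, so that $d<4n<d+2\beta$.

**Lemma 8.** *Let $k\ge1$ and $1/k\le\gamma\le\pi$ be arbitrary. Let $c$ be defined on $\{0\}\cup[1,\infty)$ with $|c(0)|\le1$. Suppose that, for $0\le i\le2n$ and $\xi\ge1$,*

$$\begin{aligned}|(c-c(0))^{(i)}(\xi)|&\le\xi^{-i}(\xi/k)^\beta,&&\xi\le k/2,\\|c^{(i)}(\xi)|&\le k^{-i}(\gamma+|\xi-k|/k)^{-i-1},&&k/2\le\xi\le2k,\\|c^{(i)}(\xi)|&\le\xi^{-i}(k/\xi)^\beta,&&\xi\ge2k.\end{aligned}$$

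*Then $\sum_jc(j)\Pi_j$ has norm $O(\gamma^{-(d+1)/2})$ on $L^\infty$.*

*Proof.* The norm is $\|F\|_1$, where $F=\sum_jc(j)Z_j(x,\cdot)$. We have $\|F\|_2^2=\sum_jn_j|c(j)|^2\lesssim k^d/\gamma$. This settles the case $k\le4n$, so let $k>4n$.

Iterating (26) gives

$$|\mathcal D^nc(j)|\lesssim\sum_{i=1}^{2n}j^{i-2n}\sup_{|\xi-j|\le n}|c^{(i)}(\xi)|,\qquad j>n.$$

For $j\le n$ we have $|\mathcal D^nc(j)|\lesssim k^{-\beta}$, because $\mathcal D$ annihilates constants. Since $4n<d+2\beta$ and $k\gamma\ge1$, summation over the three ranges yields

$$\sum_jn_j|\mathcal D^nc(j)|^2\lesssim(k\gamma)^{-4n}k^d/\gamma.$$

Thus $w(x')=1+(k\gamma)^{2n}(1-x\cdot x')^n$ satisfies $\|wF\|_2^2\lesssim k^d/\gamma$. As $4n>d$, we also have $\|1/w\|_2^2\lesssim(k\gamma)^{-d}$. The Schwarz inequality finishes the proof. $\square$

By (4), (21), and the chain rule, the lemma applies to a constant multiple of $\Lambda^{-2n-1}(b-z\sigma(\xi)/\sigma(k))^{-1}$. With $k=N$ and $\gamma=1$, it also applies to a constant multiple of a smooth cut-off of $\sigma(\xi)/\sigma(N)$. Therefore

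$$\|\mathcal R\|_{\infty\to\infty}\lesssim\Lambda^{2n+1}\gamma^{-(d+1)/2},\qquad\Big\|\sum_{j\ge1}\sigma(j)\Pi_jg\Big\|_\infty\lesssim N^\beta\|g\|_\infty\quad(\deg g\le N).\tag{27}$$

We can now bound the error of the algorithm.

**Theorem 9.** *For every $\theta\in(0,1)$, uniformly in $\rho\in\mathcal P_a$,*

$$\|Ay-f_\rho\|_\infty\prec k^{-a}t^{-(d-1)/2}+k^{d/2-a}t^{(1+\eta)/2}+\sqrt\kappa.\tag{28}$$

*If $\theta\le\theta_*$, the middle term may be omitted.*

*Proof.* By (10), (11), and Theorem 7(i), $\mu(S_x^2)\le2(G_{-1}\delta_x)(x)\prec k^d$. Hoeffding's inequality, applied conditionally on the inputs, gives $\|A(y-f_\rho)\|_\infty\prec\sqrt\kappa$.

Let $g_i$ be a best uniform approximation to $f_\rho$ of degree $2^i$. Choose $I$ with $k/2<2^I\le k$, and put

$$g=g_I,\qquad h_1=f_\rho-g,\qquad h_2=\sum_jD_j\Pi_jg.$$

Then $\|h_1\|_\infty\lesssim k^{-a}$. Applying (27) to $g_0$ and to the differences $g_i-g_{i-1}$ gives $\|h_2\|_\infty\lesssim k^{-a}\ell$, because $a\le\beta$.

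We have $Af_\rho-f_\rho=Ah_1+(Ag-g)-h_1$. Apply (13) to $h_1$ and (14) to $g$. It suffices to bound the remainders and $\int_{\omega_0}^\pi|u_q(x)|\,d\omega$ for the sources $q=(0,h_1)$ and $q=(h_2\mu_0,0)$. Both satisfy

$$|q|\prec\gamma^{-1/2}k^{-a},\qquad\|\tilde u_q\|_\infty\prec\Lambda^{2n+1}\gamma^{-(d+1)/2}k^{-a}.\tag{29}$$

Consider first $\omega\ge\tau$. By (22) and (29),

$$\|\mathbb Eu_q\|_\infty+\|h_q\|_\infty\prec V:=k^{-a}\big(\omega^{-(d+1)/2}+\kappa\chi k^{d/2}\omega^{-3/2}\big).$$

Suppose that $\|u_q\|_\infty\prec V_1$ for some $V_1\ge V$. This holds initially with $V_1=m^CV$. Then $\|\psi_q'\|_\infty\prec V_1$ by (19). For $p=\delta_x$ we have $\|\psi_p'\|_2\prec\sqrt{k^d/\omega}$ and $\|\psi_p'\|_\infty\prec k^d$. Lemma 5 gives

$$u_q(x)-\mathbb Eu_q(x)\prec\sqrt{\kappa/\omega}\,V_1\le m^{-\delta/2}V_1.$$

Hence $\|u_q\|_\infty\prec V+m^{-\delta/2}V_1$. After a bounded number of repetitions, $\|u_q\|_\infty\prec V$. It follows that

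$$\int_\tau^\pi|u_q(x)|\,d\omega\prec k^{-a}\big(t^{-(d-1)/2}+\chi\sqrt{k^dt}\big).\tag{30}$$

*Case 1* ($\theta\le d/(d+1)$). Here $t=1/k$, so $\sqrt{k^dt}=t^{-(d-1)/2}$. Take $\omega_0=\tau$. By (25), the remainders are $\prec k^{-a}\sqrt{k^d\tau}=m^{\delta/2}k^{-a}t^{-(d-1)/2}$.

*Case 2* ($\theta>d/(d+1)$). Take $\omega_0=\omega_*$. Below, $C$ depends only on $d$. By (23), (29), and $\int_{\omega_*}^\tau T^{3/2}d\omega\lesssim\tau\chi^{-1/3}$,

$$\int_{\omega_*}^\tau|u_q(x)|\,d\omega\prec m^{C\delta}k^{-a}\big(t^{-(d-1)/2}+\chi^{2/3}\sqrt{k^dt}\big).$$

By (25), the remainders are

$$\prec m^{2\delta}\omega_*k^{-a}\sqrt{k^d/\tau}\le m^{C\delta}k^{-a}\chi^{2/3}\sqrt{k^dt}.$$

Combine either case with (30). Since $\chi^{2/3}=t^{\eta/2}$ and $\delta$ is arbitrarily small, (28) follows. Its middle term is at most its first term exactly when $k^dt^{d+\eta}\le1$, that is, when $\theta\le\theta_*$. $\square$

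## 4. The Lower Bounds and the Learning Rates

Write $\Pi=\sum_{j\le k}\Pi_j$. For the lower bounds, a comparison of $A$ with $\Pi$ is enough.

**Lemma 10.** *For every $\theta\in(0,1)$ and every deterministic real polynomial $g$ of degree at most $2k$,*

$$Ag(x)-\Pi g(x)\prec\sqrt{k^dt}\,\|g\|_2.$$

*Proof.* Use (14) with $\omega_0=\tau$. This formula, Lemma 4, and the first case of (25) also hold with $\mu_0$ in place of $\mu$. In that case $A=\Pi$, and the resolvent is $G_z^0=\sum_j(1-zD_j)^{-1}\Pi_j$. Since $\|Dg\|_-\lesssim\gamma^{-1/2}\|g\|_2$, both remainders are $\prec\sqrt{k^d\tau}\|g\|_2$.

For $\omega\ge\tau$, identity (20) with $b$ replaced by $1$, together with Lemmas 3 and 4, gives

$$(G_z-G_z^0)(Dg)(x)=(\mu_0-\mu)(G_z\delta_x\cdot G_z^0Dg)\prec\omega^{-1}\sqrt{\kappa k^d}\,\|g\|_2.$$

Integrate over $\omega$ and recall that $\delta$ is arbitrary. $\square$

**Theorem 11.** *For every $\theta\in(0,1)$ and every sufficiently small $\delta>0$,*

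$$R_m\gtrsim\min\{1,k^{-a}(m^\delta t)^{-(d-1)/2}\}+\sqrt\kappa,\qquad R_m^{\rm or}\gtrsim\min\{1,k^{(d-1)/2-a}\}+\sqrt\kappa.$$

*Proof.* Fix $e\in X$. Write $[g]=g(e)-g(-e)$ and $f_1(x)=e\cdot x$. Both algorithms are linear in the labels, and adding a constant to the labels does not change $[\,\cdot\,]$ of the output.

For the labels $f_1(x_i)$, this difference tends to $2$ in probability. For (7), this follows from Theorem 9 with $a=\beta$, applied to $(1+f_1)/2$. For (8), it follows from a more general fact. With labels $f(x_i)$, the $U$-statistic $[f^{\rm or}]$ has mean $[\Pi f]$ and variance $O(\kappa\|f\|_\infty^2)$.

*The truncation term.* Take $W=k\tau$ for algorithm (7), and let $W$ be a large constant for (8). Choose $\zeta\in C_c^\infty(-1,1)$ with $\zeta^{(2n-1)}(0)=1$, and set

$$F(x)=W^{2n}\big(1-(e\cdot x)^2\big)^n\sum_j\zeta\Big(\frac{j-k}W\Big)Z_j(e,x)=\sum_jc_jZ_j(e,x).$$

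Multiplication by $1-(e\cdot x)^2$ acts on coefficients as $2\mathcal D-\mathcal D^2$. By (26) and Taylor's formula, $c_j=0$ for $|j-k|>W+2n$, and

$$c_j=(-1)^n\zeta^{(2n)}\Big(\frac{j-k}W\Big)+O\Big(\frac1W+\frac Wk\Big).$$

Since $Z_j(e,-e)=(-1)^jn_j$ and $\int_{-1}^0\zeta^{(2n)}=1$, a Riemann sum gives

$$|[\Pi F]|=2\Big|\sum_{j\le k,\ j\text{ odd}}n_jc_j\Big|\asymp k^{d-1}W,\qquad\|F\|_2^2\lesssim k^{d-1}W.\tag{31}$$

Let $\alpha$ be the angle between $e$ and $x$. The classical estimate $|Z_j(e,x)|\lesssim(j/\sin\alpha)^{(d-1)/2}$ [16, Section 7.33] yields

$$\|F\|_\infty\lesssim W(kW)^{(d-1)/2}.$$

Indeed, use the first expression for $F$ when $\sin\alpha\le1/W$, and the second otherwise.

Let $f_0$ be the multiple of $F$ with $\|f_0\|_\infty=(2k)^{-a}/8$ and $[\Pi f_0]=-J<0$. Then

$$J\gtrsim k^{-a}(k/W)^{(d-1)/2}.$$

For (7), Lemma 10 and (31) give $[Af_0]+J\prec m^{-\delta/2}J$. For (8), the corresponding standard deviation is $O(\sqrt\kappa\,k^{-a})=o(J)$.

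Put $\lambda=\min\{1,J\}/8$, and take noiseless labels with

$$f_\rho=\tfrac12+\lambda f_1+f_0.$$

Since $\deg f_0\le2k$, this measure belongs to $\mathcal P_a$. As $\|f_0\|_\infty=o(\lambda)$, we have $[f_\rho]\ge\lambda$. With probability tending to one, the output $g$ satisfies $[g]\le3\lambda-J/2<0$. The pair $(e,-e)$ is then wrongly ordered, so $\Delta(g)\ge\lambda$.

*The noise term.* Take $f_\rho=\frac12+\lambda f_1$ with $\lambda=c_0\sqrt\kappa$, and let $y_i=f_\rho(x_i)+\varsigma_i/4$ with independent uniform signs $\varsigma_i$. Put

$$h=\sum_{j\le k}(Z_j(e,\cdot)-Z_j(-e,\cdot)),\qquad[h]=\|h\|_2^2\asymp k^d.$$

The signs contribute $(4m)^{-1}\sum_i\varsigma_iw(x_i)$ to $[g]$. Here $w=S_e-S_{-e}$ for (7), and $w=\frac m{m-1}(h-\mu(h))$ for (8).

By Lemma 3, $\mu(h^2)\asymp k^d$ and $\mu(h)^2=o(k^d)$ on an overwhelming event. This gives $\mu(w^2)\gtrsim k^d$ for (8). For (7), Lemma 10 gives $\mu(wh)=[Ah]\gtrsim k^d$, and the Schwarz inequality leads to the same bound.

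Given the inputs, the contribution of the signs is therefore symmetric, with variance $\gtrsim\kappa$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, it is below $-c\sqrt\kappa$ with probability bounded away from zero. For small $c_0$, this implies $[g]<0$ and $\Delta(g)\ge2\lambda$. $\square$

To state the learning rates, define

$$E^{\rm or}(\theta)=\min\Big\{\Big(a-\frac{d-1}2\Big)\frac\theta d,\ \frac{1-\theta}2\Big\},$$

$$E(\theta)=\min\Big\{\frac{a\theta}d-\frac{d-1}2\min\Big\{\frac\theta d,1-\theta\Big\},\ \frac{1-\theta}2\Big\},$$

and put

$$a_0=\frac{d(d-1)}{2(d+\eta)}<\frac{d-1}2<a_1=\frac{d^2}{2(d+\eta)}<\frac d2.$$

**Theorem 12.** *Let the inputs be uniform on $\mathbb S^d$, $d\ge2$. Assume (3), (4), and $0<a\le\beta$, and use the parameters (6).*

*(i) For every $\theta\in(0,1)$, one has $R_m^{\rm or}=m^{-\max\{E^{\rm or}(\theta),0\}+o(1)}$. If $a\le(d-1)/2$, then $R_m^{\rm or}\gtrsim1$. Otherwise the best exponent over $\theta$ is $(2a-d+1)/(4a+2)$.*

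*(ii) For $\theta\le\theta_*$, one has $R_m=m^{-\max\{E(\theta),0\}+o(1)}$. The lower bound holds for every $\theta\in(0,1)$, and $R_m\gtrsim1$ whenever $E(\theta)<0$.*

*(iii) If $a\ge d/2$, the two algorithms have the same best exponent. If $a_1\le a<d/2$, the best rate of the empirical algorithm over all $\theta\in(0,1)$ is*

$$m^{-a/(2a+d^2)+o(1)},\qquad\text{attained at }\theta=\frac{d^2}{2a+d^2}.$$

*(iv) If $a_0<a<d/2$, then for some $\theta$ the exponent of the empirical algorithm is positive and strictly larger than the best exponent of the oracle.*

*Proof.* The classical Lebesgue constant of $\Pi$ is $O(k^{(d-1)/2})$ [4]. Hence $\|\Pi f_\rho-f_\rho\|_\infty\lesssim k^{(d-1)/2-a}$. With $\Phi_x=\sum_{1\le j\le k}Z_j(x,\cdot)$,

$$f^{\rm or}(x)=\frac m{m-1}\big(\mu(y\Phi_x)-\mu(y)\mu(\Phi_x)\big),\qquad\|\Phi_x\|_2^2=\|\Phi_x\|_\infty\asymp k^d.$$

Bernstein's inequality gives $\|f^{\rm or}-\Pi f_\rho+\mu_0(f_\rho)\|_\infty\prec\sqrt\kappa$. Together with (1) and Theorem 11, this proves (i). When $a>(d-1)/2$, the two terms of $E^{\rm or}$ balance at $\theta=d/(2a+1)$.

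Part (ii) follows from (1) and Theorems 9 and 11.

The first term of $E$ is increasing wherever it is positive, and the second is decreasing. For $a\ge d/2$, they meet at $d/(2a+1)\le d/(d+1)$. For $a<d/2$, they meet at $d^2/(2a+d^2)$, which is at most $\theta_*$ exactly when $a\ge a_1$. This proves (iii).

For $a_1\le a<d/2$, both best exponents equal $(1-\theta)/2$ at the respective balancing points, and $d^2/(2a+d^2)<d/(2a+1)$. This proves (iv) in that range.

For $a_0<a<a_1$, put $\xi=a-(d-1)/2$. Then

$$E(\theta_*)=\frac{\xi+a\eta/d}{d+1+\eta}>0.$$

If $\xi\le0$, the oracle has exponent zero. If $\xi>0$, its best exponent is $\xi/(d+2\xi)$. This is smaller than $E(\theta_*)$ exactly when

$$\eta\big(a(1+2\xi/d)-\xi\big)>\xi-2\xi^2.$$

The left side is at least $\eta(d-1)/2\ge1/6$, and the right side is at most $1/8$. $\square$

*Remark 13.* Fitting the true eigenfunctions by least squares, instead of using (8), does not remove the Lebesgue constant from the uniform error. Condition on the rotation invariant event that the empirical Gram matrix of the harmonics of degree at most $k$ is within $1/2$ of the identity. The mean of the least squares fit is then a projection onto these polynomials that commutes with rotations. By the classical argument with Schur's lemma, it equals $\Pi$. Applied to the function $f_0$ above with constant $W$, this shows that the worst-case expected uniform error modulo constants is $\gtrsim k^{(d-1)/2-a}$.

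*Remark 14.* Sparsity is the advantage emphasized in [3], and Theorem 12 shows that it has a price. If $a<(d-1)/2$, the worst-case ranking error does not tend to zero for any $\theta\le d/(d+1)$, although $s\to\infty$ and $s/m\to0$. Also, neither sharply truncated algorithm reaches the exponent $a/(2a+d)$ that optimal regression estimators attain in the uniform norm [17].

*Remark 15.* The restriction $\theta\le\theta_*$ comes from the smallest angle $\omega_*$ reached in Theorem 7. We expect the lower bound of Theorem 11 to be sharp up to $m^{o(1)}$ for all $\theta<1$. That would give the rate $m^{-a/(2a+d^2)+o(1)}$ for every $0<a<d/2$. It is not proved here.
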